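# The Limits of Noise-Blind Sparse Recovery from Saturated Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

Foucart and Li recovered $s$-sparse vectors $\mathbf x\in\mathbb R^N$ from saturated Gaussian measurements $\mathcal S(\mathbf{Ax}+\mathbf e)\in\mathbb R^m$ by $\ell_1$-minimization under an auxiliary Euclidean norm constraint. They left open whether the constraint is needed, and what can be guaranteed beyond small magnitudes when no bound on $\mathbf e$ is known. This article answers both questions for worst-case $\mathbf e$ and $N\ge 2m$, with high probability.

With the saturation threshold scaled to $1/\sqrt m$, consider the procedures that use no bound on $\mathbf e$ and are exact on accurate data up to a magnitude $\beta\ge1$. If $m\gtrsim\varepsilon^{-5}\beta^3s\ln(eN/s)$, the least error they can guarantee at $\mathbf x$ is an explicit function of $\|\mathbf x\|_2$ and of the noise level. This holds up to a factor $1+\varepsilon$ in the noise level, as long as the function stays below $\beta-\|\mathbf x\|_2$. One convex program attains it at every sparse vector and noise level simultaneously. The function has a pole at a finite noise level.

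For sparse vectors of magnitude at most one and $m\gtrsim s\ln(eN/s)$, removing the norm constraint gives noise-ignoring $\ell_1$-minimization a robustness constant of exact order $(m/\ln N)^{1/3}$, whereas noise-cognizant $\ell_1$-minimization stays robust.

*Key words and phrases:* Compressive sensing, saturation, unknown noise level, lower bounds.

*AMS classification:* 94A12, 90C25, 60D05.

## 1 Introduction

Let a vector $\mathbf x\in\mathbb R^N$ with at most $s$ nonzero entries be observed through $\mathcal S(\mathbf y)$, where $\mathbf y=\mathbf{Ax}+\mathbf e$. The matrix $\mathbf A\in\mathbb R^{m\times N}$ has rows $\mathbf a_i^\top$ and independent $\mathcal N(0,1/m)$ entries, the vector $\mathbf e$ is a presaturation error, and $\mathcal S(t)=\max\{-\mu,\min\{t,\mu\}\}$ is applied entrywise. Throughout, we assume $N\ge2m$, write $L:=\ln(eN/s)$, and choose units in which
$$\mu\sqrt m=1.$$
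For a general threshold, all magnitudes, noise levels, and recovery errors are to be read as multiples of $\mu\sqrt m$.

The vectors that saturate in the same way as $\mathbf y$ form a product of points and half-lines, $\mathcal C(\mathbf y):=\{\mathbf c\in\mathbb R^m:\mathcal S(\mathbf c)=\mathcal S(\mathbf y)\}$. Following work on accurate measurements [10, 14], Foucart and Li [9] studied the procedures
$$\Lambda_\tau^\beta(\mathcal S(\mathbf y)):=\underset{\mathbf z\in\mathbb R^N}{\operatorname{argmin}}\ \|\mathbf z\|_1\quad\text{subject to}\quad \operatorname{dist}(\mathbf{Az},\mathcal C(\mathbf y))\le\tau,\quad\|\mathbf z\|_2\le\beta. \tag{1}$$
They sought estimates of the form
$$\|\mathbf x-\Lambda_\tau^\beta(\mathcal S(\mathbf{Ax}+\mathbf e))\|_2\le\delta\|\mathbf x\|_2+D\eta\qquad\text{whenever }\|\mathbf e\|_2\le\eta. \tag{2}$$
The *noise-cognizant* version takes $\tau\ge\eta$ proportional to $\eta$. For this version, [9] gives (2) with $\delta=0$ when $\|\mathbf x\|_2$ is below a small constant, and with $\delta>0$ up to magnitude $\beta$ when $m\ge\kappa_\beta\delta^{-9}sL$. The *noise-ignoring* version takes $\tau=0$. It is treated in [9] for small magnitudes only, with a constant $D$ that grows linearly in $\beta$.

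Two questions were left open there: can the constraint $\|\mathbf z\|_2\le\beta$ be dropped, and can one dispense with the knowledge of $\eta$ beyond small magnitudes? We write $\Lambda_\tau:=\Lambda_\tau^\infty$ for the procedure without the norm constraint.

Without saturation, ignorance of $\eta$ costs only an absolute constant, as shown by Wojtaszczyk [19]. With saturation the cost is larger, and it can be computed. A *noise-blind* procedure is any map $\Delta:[-\mu,\mu]^m\to\mathbb R^N$ that does not depend on $\eta$. It may depend on $\mathbf A$, $s$, and $\beta$. Its error at $\mathbf x$ under noise level $\eta$ is
$$E(\Delta;\mathbf x,\eta):=\sup_{\|\mathbf e\|_2\le\eta}\|\mathbf x-\Delta(\mathcal S(\mathbf{Ax}+\mathbf e))\|_2. \tag{3}$$
We call $\Delta$ *exact up to magnitude $\beta$* if $E(\Delta;\mathbf z,0)=0$ for all $s$-sparse $\mathbf z$ with $\|\mathbf z\|_2\le\beta$.

With $g$ a standard Gaussian variable, define for $\xi,d\ge0$
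$$\psi(\xi,d):=\Big(\mathbb E\min\{d|g|,(1-\xi|g|)_+\}^2\Big)^{1/2},\qquad \rho(\xi):=\Big(\mathbb E(1-\xi|g|)_+^2\Big)^{1/2}. \tag{4}$$
The function $\psi(\xi,\cdot)$ is an increasing bijection from $[0,\infty)$ onto $[0,\rho(\xi))$. Let $\omega(\xi,\cdot)$ be its inverse, with $\omega(\xi,\eta):=\infty$ for $\eta\ge\rho(\xi)$. Up to absolute constants,
$$\omega(\xi,\eta)\asymp\frac{\eta}{\rho(\xi)\,(\rho(\xi)^2-\eta^2)}\quad\text{for }\eta<\rho(\xi),\qquad\text{and}\qquad\rho(\xi)\asymp(1+\xi)^{-1/2}. \tag{5}$$
Thus $\omega$ starts with a slope of order $(1+\xi)^{3/2}$ and has a pole at $\rho(\xi)$. The number $\rho(\xi)$ is essentially the norm of the smallest error that saturates every measurement of a vector of magnitude $\xi$.

Our results hold on a single event of probability at least $1-C/N$. In the summary below, $\mathbf x$ is $s$-sparse, $\xi=\|\mathbf x\|_2\le\beta$, $\beta\ge1$, $\varepsilon\in(0,1]$, and $m\ge\kappa\varepsilon^{-5}\beta^3sL$.

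* Every noise-blind procedure that is exact up to magnitude $\beta$ satisfies
$$E(\Delta;\mathbf x,\eta)\ge\min\{\omega(\xi,\eta/(1+\varepsilon)),\ \beta-\xi\}\quad\text{for all }\mathbf x\text{ and }\eta.$$

* One noise-blind second-order cone program satisfies
$$E(\Delta;\mathbf x,\eta)\le\min\{\omega(\xi,(1+\varepsilon)\eta),\ \beta+\xi\}\quad\text{for all }\mathbf x\text{ and }\eta.$$
Neither bound contains an unspecified multiplicative constant.

* Noise-ignoring $\ell_1$-minimization needs its norm constraint. With the constraint, for $\beta\ge4$ and $\xi\le\beta/2$, it satisfies (2) with $\delta=0$ and with $D\asymp\beta\sqrt{1+\xi}$, which is the best order among exact noise-blind procedures. Without it, the best constant $D$ on the sparse vectors of magnitude at most one has order $(m/\ln N)^{1/3}$.

* Noise-cognizant $\ell_1$-minimization does not need the constraint. The procedure $\Lambda_\eta$ satisfies (2) with $\delta=0$ and $D=C(1+\xi)^{3/2}$ at every noise level.

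The closest subsequent work is that of Abdalla, Freeman, Ramos, and Taylor [1]. In our units, they show that saturated random measurements have a lower Lipschitz constant of order $\beta^{-3/2}$ on the ball of radius $\beta\ge2$, and that this order is optimal. Their sparse version needs $m\gtrsim\beta\ln(\beta)sL$, and their effectively sparse version needs $m\gtrsim\beta^3\ln(\beta)sL$. The exponent $3/2$ is therefore theirs. Deterministic frames are treated in [2, 12]. A Lipschitz constant gives one slope for the whole ball, so it does not locate the pole in (5), distinguish known from unknown noise levels, or control a minimizer that may leave the ball. We make no claim that our number of measurements is optimal.

On fully saturated data, $\Lambda_0$ is the maximum $\ell_1$-margin classifier. A cube-root scale is known for this classifier from Chinot, Kuchelmeister, Löffler, and van de Geer [8] and from Stojanovic, Donhauser, and Yang [18], which anticipates the size of our example. We add an upper bound valid for all data, saturated or not, and the noise level at which the breakdown occurs. Our optimal program combines the distance to the consistency set, used by Rencker, Bach, Wang, and Plumbley [17], with the square-root LASSO of [5], whose noise-blind robustness for linear measurements is analyzed in [15].

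Section 2 gathers the tools. Section 3 proves the lower bound and Section 4 shows that it is attained. Sections 5 and 6 treat the noise-ignoring and noise-cognizant procedures. Section 6 also gives a counterexample to the tessellation property used in [9], together with a replacement for the argument that relied on it. The appendix proves the auxiliary facts from Section 2.

## 2 Technical Tools

The letters $C,c,\kappa$ denote positive absolute constants that may change between statements, while numbered constants are fixed. A vector is *effectively $s$-sparse* if $\|\mathbf x\|_1\le\sqrt s\|\mathbf x\|_2$, and $\sigma_s(\mathbf x)_1$ is its $\ell_1$-distance to the $s$-sparse vectors. We write $\mathbf x=\xi\mathbf u$ with $\|\mathbf u\|_2=1$, taking a coordinate vector for $\mathbf u$ when $\mathbf x=\mathbf 0$. Statements about an optimization program apply to each of its minimizers.

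### 2.1 Elementary estimates

Set $F(b):=\mathbb E[g^2\mathbf 1_{\{b|g|\le1\}}]$. The appendix verifies (5), along with
$$\psi(\xi,d)\asymp\frac{d}{(1+\xi)^{1/2}(1+\xi+d)}, \tag{6}$$
$$F(\xi+d)\le\frac{\psi(\xi,d)^2}{d^2}\le F(\xi),\qquad|(\ln F)'(b)|\le\frac{C}{1+b}. \tag{7}$$
In particular,
$$\psi(\xi,d)/d\ge c\beta^{-3/2}\qquad\text{if }\beta\ge1,\ \xi\le\beta,\ 0<d\le2\beta. \tag{8}$$

### 2.2 Three properties of Gaussian matrices

For a unit vector $\mathbf u$, let $W(\mathbf u)$ be the quadratic Wasserstein distance between the law of $|g|$ and the empirical law of the numbers $\sqrt m|\langle\mathbf a_i,\mathbf u\rangle|$. For $p\in(0,1]$, put $\ell(p):=\ln(eN/(pm))$. The matrix $\mathbf A_I$ consists of the rows of $\mathbf A$ indexed by $I$.

**Lemma 1.** There is an event $\Omega$ of probability at least $1-C/N$ on which every $\mathbf c\in\mathbb R^m$ equals $\mathbf{Az}$ for some $\mathbf z$ with $\|\mathbf z\|_2\le4\|\mathbf c\|_2$, and on which the following hold for all $1\le s\le N$ and $p\in(0,1]$:
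$$W(\mathbf u)\le C_1\sqrt{L/m}\,\max\{\sqrt s,\|\mathbf u\|_1\}\qquad\text{if }\|\mathbf u\|_2=1, \tag{9}$$
$$p^{3/2}\|\mathbf z\|_2\le4\|\mathbf A_I\mathbf z\|_2+C_2\sqrt{\ell(p)/m}\,\|\mathbf z\|_1\qquad\text{if }\mathbf z\in\mathbb R^N,\ |I|\ge pm, \tag{10}$$
$$\sqrt{\ell(p)/m}\,\|\boldsymbol\lambda\|_2\le C_3\|\mathbf A^\top\boldsymbol\lambda\|_\infty\qquad\text{if }\boldsymbol\lambda\in\mathbb R^m,\ \|\boldsymbol\lambda\|_1\le\sqrt{pm}\,\|\boldsymbol\lambda\|_2. \tag{11}$$

Uniform estimates of the type (9) were studied by Bartl and Mendelson [4]. Property (10) plays the role of the democratic null space property of [9, 14] for an arbitrarily small fraction of the rows. Property (11) is a dual form of the quotient property [19].

We use (9) through a coupling. Let $i$ be uniform in $\{1,\dots,m\}$ and set $U:=\sqrt m|\langle\mathbf a_i,\mathbf u\rangle|$. On an enlarged probability space there is a variable $U'$, distributed as $|g|$, with $\|U-U'\|_{L^2}=W(\mathbf u)$. Hence, for any Lipschitz function $\chi$,
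$$\big|\,\|\chi(U)\|_{L^2}-\|\chi(|g|)\|_{L^2}\big|\le\operatorname{Lip}(\chi)\,W(\mathbf u). \tag{12}$$

### 2.3 The fraction of nonsaturated measurements

Let $p(\mathbf y)$ be the fraction of indices with $|y_i|<\mu$. Suppose that $\Omega$ occurs, that $\mathbf x=\xi\mathbf u$ is effectively $s$-sparse, and that, for some $\varepsilon\in(0,1]$,
$$m\ge\kappa\varepsilon^{-2}(1+\xi)^3sL. \tag{13}$$
If $\kappa$ is large enough, then (5) and (9) give $W(\mathbf u)\le1$ and $\xi W(\mathbf u)\le\varepsilon\rho(\xi)/2$. Applying (12) to $\chi(t)=(1-\xi t)_+$ yields
$$\frac{\rho(\xi)}{1+\varepsilon}\le\|(\mu-|\mathbf{Ax}|)_+\|_2\le(1+\varepsilon)\rho(\xi). \tag{14}$$
The $i$th entry of $(\mu-|\mathbf{Ax}|)_+$ is at most $|e_i|$ if $y_i$ is saturated, and at most $\mu$ otherwise. Therefore
$$p(\mathbf{Ax}+\mathbf e)\ge\frac{\rho(\xi)^2}{(1+\varepsilon)^2}-\|\mathbf e\|_2^2. \tag{15}$$
We also recall the usual consequence of splitting along the $s$ largest entries of $\mathbf x$:
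$$\|\mathbf z-\mathbf x\|_1\le2\sqrt s\,\|\mathbf z-\mathbf x\|_2+\|\mathbf z\|_1-\|\mathbf x\|_1+2\sigma_s(\mathbf x)_1. \tag{16}$$

### 2.4 Dilation is the least visible displacement

For real numbers $a$ and $t$,
$$|\mathcal S(a+t)-\mathcal S(a)|\ge\min\{|t|,(\mu-|a|)_+\},\qquad\text{with equality if }at\ge0. \tag{17}$$
The next lemma compares displacements of $\mathbf x$ of a given length, in directions where $W$ is small. Up to a factor close to one, the outward radial displacement changes the saturated data the least.

**Lemma 2.** Let $\theta\in(0,1]$, $d>0$, $\mathbf x=\xi\mathbf u$, and $\|\mathbf v\|_2=1$. If $W(\mathbf u)$ and $W(\mathbf v)$ are at most $\zeta:=\theta^2\psi(\xi,d)/d$, then
$$\|\mathcal S(\mathbf A(\mathbf x+d\mathbf v))-\mathcal S(\mathbf{Ax})\|_2\ge(1-C_4\theta)\,\psi(\xi,d), \tag{18}$$
$$\|\mathcal S(\mathbf A(\mathbf x+d\mathbf u))-\mathcal S(\mathbf{Ax})\|_2\le(1+C_4\theta)\,\psi(\xi,d). \tag{19}$$

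*Proof.* Take $U,U'$ as above. Define $V,V'$ from $\mathbf v$ in the same way and with the same index $i$. Put
$$M_{\mathbf v}(t):=\|\min\{tV,(1-\xi U)_+\}\|_{L^2}.$$
By (17), the left side of (18) is at least $M_{\mathbf v}(d)$, and the left side of (19) equals $M_{\mathbf u}(d)$.

Whatever the joint law of $U'$ and $V'$, for $r,t>0$ we have the Fréchet bound
$$\mathbb P\big(\min\{tV',(1-\xi U')_+\}>r\big)\ge\big(\mathbb P(\xi|g|<1-r)-\mathbb P(t|g|\le r)\big)_+,$$
with equality when $U'=V'$. Integrating against $2r\,dr$ gives $\|\min\{tV',(1-\xi U')_+\}\|_{L^2}\ge\psi(\xi,t)$, again with equality when $U'=V'$. The triangle inequality then gives
$$M_{\mathbf v}(t)\ge\psi(\xi,t)-(\xi+t)\zeta,\qquad M_{\mathbf u}(t)\le\psi(\xi,t)+(\xi+t)\zeta. \tag{20}$$
To make these estimates multiplicative, set $d_0:=\theta(1+\xi)$.

*Case 1: $d\ge d_0$.* Here $(\xi+d)\zeta\le2\theta\psi(\xi,d)$, so (20) with $t=d$ suffices.

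*Case 2: $d<d_0$.* The ratio $M_{\mathbf v}(t)/t$ is nonincreasing. By (20) and (7),
$$\frac{M_{\mathbf v}(d)}{d}\ge\frac{M_{\mathbf v}(d_0)}{d_0}\ge\sqrt{F(\xi+d_0)}-\frac{2\zeta}{\theta}\ge(e^{-C\theta}-2\theta)\frac{\psi(\xi,d)}{d}.$$
This proves (18). For (19), let $\chi(t):=\min\{t,(1+\theta-\xi t)_+/(\theta\xi)\}$, with $\chi(t):=t$ if $\xi=0$. This function is $\theta^{-1}$-Lipschitz, and for $t\ge0$ it lies between $t\mathbf 1_{\{\xi t\le1\}}$ and $t\mathbf 1_{\{\xi t\le1+\theta\}}$. By (12) and (7),
$$\frac{M_{\mathbf u}(d)}{d}\le\|\chi(U)\|_{L^2}\le\sqrt{F\Big(\frac{\xi}{1+\theta}\Big)}+\frac\zeta\theta\le e^{C\theta}\sqrt{F(\xi+d)}+\frac\zeta\theta\le(e^{C\theta}+\theta)\frac{\psi(\xi,d)}{d}.\qquad\square$$

## 3 A Lower Bound for All Noise-Blind Procedures

The argument is a two-point comparison, in the spirit of the constrained risk inequalities of adaptive estimation [7]. Its starting point is that a presaturation error can imitate a dilation exactly. For $\mathbf x=\xi\mathbf u$ and $\mathbf z=(\xi+d)\mathbf u$ with $d\ge0$,
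$$\mathbf e:=\mathcal S(\mathbf{Az})-\mathcal S(\mathbf{Ax})\qquad\text{satisfies}\qquad\mathcal S(\mathbf{Ax}+\mathbf e)=\mathcal S(\mathbf{Az}). \tag{21}$$
Indeed, at a nonsaturated entry of $\mathbf{Ax}$ the vector $\mathbf{Ax}+\mathbf e$ agrees with $\mathcal S(\mathbf{Az})$. At a saturated entry, $\mathbf{Az}$ is saturated with the same sign and $e_i=0$.

To cover guarantees of the form (2), we allow a relative error $\delta$ on accurate data.

**Theorem 1.** Let $\varepsilon\in(0,1]$, $\beta\ge1$, $\delta\in[0,1)$, and $m\ge\kappa\varepsilon^{-4}\beta^3sL$. On the event $\Omega$, let $\Delta$ be any noise-blind procedure with $E(\Delta;\mathbf z,0)\le\delta\|\mathbf z\|_2$ for all $s$-sparse $\mathbf z$ of norm at most $\beta$. Then, for every $s$-sparse $\mathbf x$ with $\xi=\|\mathbf x\|_2\le\beta$ and every $\eta\ge0$,
$$E(\Delta;\mathbf x,\eta)\ge(1-\delta)\min\Big\{\omega\Big(\xi,\frac{\eta}{1+\varepsilon}\Big),\ \beta-\xi\Big\}-\delta\xi. \tag{22}$$

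*Proof.* Let $d$ be the minimum in (22). We may assume $d>0$. The vector $\mathbf z=(\xi+d)\mathbf u$ is $s$-sparse and has norm at most $\beta$. Take $\theta=c\varepsilon$ with $C_4\theta\le\varepsilon$. By (8), (9), and the assumption on $m$,
$$W(\mathbf u)\le C_1\sqrt{sL/m}\le\theta^2\psi(\xi,d)/d.$$
By (19), the error in (21) therefore satisfies $\|\mathbf e\|_2\le(1+\varepsilon)\psi(\xi,d)\le\eta$. With this error, $\Delta$ receives $\mathcal S(\mathbf{Az})$ and returns a vector within $\delta(\xi+d)$ of $\mathbf z$. That vector is at distance at least $d-\delta(\xi+d)$ from $\mathbf x$. □

Taking $\delta=0$, $\varepsilon=1$, and $\eta=2\rho(\xi)$ shows that every procedure exact up to magnitude $\beta$ obeys
$$\sup_{\eta>0}\frac{E(\Delta;\mathbf x,\eta)}{\eta}\ge c\,\beta\sqrt{1+\xi}\qquad\text{for }\xi\le\beta/2. \tag{23}$$
Exactness on large vectors thus limits robustness on small ones.

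## 4 A Convex Program Attaining the Lower Bound

For a weight $\nu>0$, consider
$$\Delta_\nu^\beta(\mathcal S(\mathbf y)):=\underset{\|\mathbf z\|_2\le\beta}{\operatorname{argmin}}\ \operatorname{dist}(\mathbf{Az},\mathcal C(\mathbf y))+\nu\|\mathbf z\|_1. \tag{24}$$
Since $\mathcal C(\mathbf y)$ is a polyhedron determined by $\mathcal S(\mathbf y)$, this is a second-order cone program. The weight chosen below depends on neither $\mathbf x$ nor $\eta$.

**Theorem 2.** There are absolute constants $\kappa,C_5>0$ with the following property. Let $\varepsilon\in(0,1]$, $\beta\ge1$, $m\ge\kappa\varepsilon^{-5}\beta^3sL$, and $\nu=C_5\varepsilon^{-2}\sqrt{L/m}$. On the event $\Omega$, for every $s$-sparse $\mathbf x$ with $\xi=\|\mathbf x\|_2\le\beta$ and every $\eta\ge0$,
$$E(\Delta_\nu^\beta;\mathbf x,\eta)\le\min\{\omega(\xi,(1+\varepsilon)\eta),\ \beta+\xi\}. \tag{25}$$
In particular, $\Delta_\nu^\beta$ is exact up to magnitude $\beta$.

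The proof loses no constant factor thanks to the following deterministic inequality.

**Lemma 3.** Let $\mathbf b,\mathbf c,\mathbf y\in\mathbb R^m$, and let $\mathbf c+\mathbf w$ be the Euclidean projection of $\mathbf c$ onto $\mathcal C(\mathbf y)$. Then
$$\|\mathcal S(\mathbf b)-\mathcal S(\mathbf c)\|_2^2+\|\mathbf w\|_2^2\le\operatorname{dist}(\mathbf b,\mathcal C(\mathbf y))^2+2\langle\mathbf w,\mathbf b-\mathbf c\rangle. \tag{26}$$

*Proof.* Both sides are sums over coordinates, so it suffices to treat scalars. If $\mathcal C(y)=\{y\}$, then $w=y-c$ and the right side equals $w^2+(b-c)^2$. This is enough because $\mathcal S$ is $1$-Lipschitz. Otherwise, by symmetry, we may assume $\mathcal C(y)=[\mu,\infty)$, and there are three possibilities.

* If $c\ge\mu$, then $w=0$ and $0\le\mu-\mathcal S(b)\le(\mu-b)_+$.
* If $c<\mu$ and $b\le\mu$, the computation for the singleton $\{\mu\}$ applies.
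* If $c<\mu<b$, then $w=\mu-c\ge\mathcal S(b)-\mathcal S(c)\ge0$, and the right side is $2w(b-c)\ge2w^2$. □

*Proof of Theorem 2.* Choose $\theta=c\varepsilon$, with $c$ so small that $C_4\theta<1$ and $(1-C_4\theta)^2-\theta\ge(1+\varepsilon)^{-2}$. Set $\nu:=2C_1\theta^{-2}\sqrt{L/m}$, which defines $C_5$.

Let $\|\mathbf e\|_2\le\eta$, let $\mathbf z$ minimize (24), and put $d:=\|\mathbf z-\mathbf x\|_2\le\beta+\xi$. We must show that $\psi:=\psi(\xi,d)$ is at most $(1+\varepsilon)\eta$. We may assume $\psi>\eta$, so that $d>0$.

Let $\mathbf{Az}+\mathbf w$ be the projection of $\mathbf{Az}$ onto $\mathcal C(\mathbf y)$. If $\mathbf w\ne\mathbf 0$, the distance to $\mathcal C(\mathbf y)$ has gradient $-\mathbf w/\|\mathbf w\|_2$ at $\mathbf{Az}$. Optimality of $\mathbf z$ along the feasible segment toward $\mathbf x$, together with the convexity of $\|\cdot\|_1$, gives
$$\langle\mathbf w,\mathbf A(\mathbf x-\mathbf z)\rangle\le\nu\|\mathbf w\|_2(\|\mathbf x\|_1-\|\mathbf z\|_1)\le\nu\sqrt s\,d\,\|\mathbf w\|_2.$$
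This also holds when $\mathbf w=\mathbf 0$. Since $\operatorname{dist}(\mathbf{Ax},\mathcal C(\mathbf y))\le\eta$, Lemma 3 yields
$$\|\mathcal S(\mathbf{Ax})-\mathcal S(\mathbf{Az})\|_2^2\le\eta^2+2\nu\sqrt s\,d\|\mathbf w\|_2-\|\mathbf w\|_2^2\le\eta^2+\nu^2sd^2\le\eta^2+\theta\psi^2. \tag{27}$$
The last step uses (8) and the assumption on $m$.

Comparing the objective values at $\mathbf z$ and at $\mathbf x$ gives $\|\mathbf z\|_1\le\|\mathbf x\|_1+\eta/\nu$. By (16), the unit vector $\mathbf v:=(\mathbf z-\mathbf x)/d$ satisfies $\|\mathbf v\|_1\le2\sqrt s+\psi/(\nu d)$. Using (9) and then (8), we obtain
$$\max\{W(\mathbf u),W(\mathbf v)\}\le2C_1\sqrt{\frac{sL}{m}}+\frac{\theta^2\psi}{2d}\le\frac{\theta^2\psi}{d}.$$
Hence (18) applies. Together with (27), it gives $((1-C_4\theta)^2-\theta)\psi^2\le\eta^2$, so $\psi\le(1+\varepsilon)\eta$. □

## 5 Noise-Ignoring $\ell_1$-Minimization

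We return to (1) with $\tau=0$, first without the norm constraint. Put
$$R_t:=\Big(\frac{m}{t\ln(eN/t)}\Big)^{1/3},\qquad\text{so that }R_1\asymp(m/\ln N)^{1/3}.$$

**Theorem 3.** On the event $\Omega$, let $\varepsilon\in(0,1]$, and let $\mathbf x$ be an $s$-sparse vector whose magnitude $\xi$ satisfies $m\ge\kappa\varepsilon^{-2}(1+\xi)^3sL$. Then

(i) $E(\Lambda_0;\mathbf x,\eta)\le C\min\{\omega(\xi,(1+\varepsilon)\eta),\,R_1\}$ for all $\eta\ge0$;

(ii) $E(\Lambda_0;\mathbf x,\eta)\ge cR_s$ for $\eta\ge(1+\varepsilon)\rho(\xi)$;

(iii) $E(\Lambda_0;\mathbf x,\eta)\ge cR_1$ for $\eta\ge1+2\xi$.

Thus, for fixed $\xi$ and $\eta$, as $m/(sL)\to\infty$, the error stays bounded if $\eta<\rho(\xi)$ and diverges if $\eta>\rho(\xi)$. The proof rests on a bound for the norm of the minimizer that holds for all data.

**Lemma 4.** On the event $\Omega$, for every $\mathbf y\in\mathbb R^m$ and $\tau>0$,
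$$\|\Lambda_0(\mathcal S(\mathbf y))\|_2\le C\min\Big\{\frac1{p(\mathbf y)},R_1\Big\},\qquad\|\Lambda_\tau(\mathcal S(\mathbf y))\|_2\le\frac{C}{\tau^2}. \tag{28}$$

*Proof.* The programs are feasible because $\mathbf A$ is surjective. Let $\mathbf z\ne\mathbf 0$ be a minimizer of either one. We first find a set $J$ of size $pm>0$ and a vector $\boldsymbol\lambda$ supported on $J$ such that
$$\|\mathbf A^\top\boldsymbol\lambda\|_\infty\le1,\qquad\|\mathbf z\|_1=\langle\boldsymbol\lambda,\mathbf{Az}\rangle,\qquad\|\mathbf A_J\mathbf z\|_2\le2\sqrt p. \tag{29}$$

For $\Lambda_0$, linear programming duality provides $\boldsymbol\lambda$ with
$$\mathbf A^\top\boldsymbol\lambda\in\partial\|\cdot\|_1(\mathbf z),\qquad\langle\boldsymbol\lambda,\mathbf c-\mathbf{Az}\rangle\ge0\quad\text{for all }\mathbf c\in\mathcal C(\mathbf y). \tag{30}$$
The second condition forces $\boldsymbol\lambda$, which is nonzero, to be supported on $J:=\{i:|\langle\mathbf a_i,\mathbf z\rangle|\le\mu\}$. So (29) holds, and $p\ge p(\mathbf y)$.

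For $\Lambda_\tau$, let $\mathbf{Az}+\mathbf w$ be the projection of $\mathbf{Az}$ onto $\mathcal C(\mathbf y)$. We have $\|\mathbf w\|_2=\tau$, since otherwise $\mathbf z$ could be shrunk. Slater's condition holds by surjectivity, so some positive multiple $\boldsymbol\lambda$ of $\mathbf w$ satisfies $\mathbf A^\top\boldsymbol\lambda\in\partial\|\cdot\|_1(\mathbf z)$. On $J:=\operatorname{supp}\mathbf w$, the vector $\mathbf{Az}+\mathbf w$ agrees with $\mathcal S(\mathbf y)$. Hence
$$0<\|\mathbf z\|_1=\langle\boldsymbol\lambda,\mathcal S(\mathbf y)-\mathbf w\rangle\le(\sqrt p-\tau)\|\boldsymbol\lambda\|_2.$$
It follows that $p>\tau^2$ and $\|\mathbf A_J\mathbf z\|_2\le\sqrt p+\tau\le2\sqrt p$, so (29) holds again.

In both cases, (29) and (11) give $\sqrt{\ell(p)/m}\,\|\mathbf z\|_1\le2C_3\sqrt p$. Substituting this into (10) with $I=J$ gives $p^{3/2}\|\mathbf z\|_2\le C\sqrt p$, that is, $\|\mathbf z\|_2\le C/p$.

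Only the bound by $R_1$ remains. The last two estimates imply
$$\|\mathbf z\|_2^3\le\|\mathbf z\|_2\|\mathbf z\|_1^2\le Cm/\ell(p).$$
If $pm\le N^{3/4}$, then $\ell(p)\ge\frac14\ln(eN)$ and we are done. Otherwise,
$$\|\mathbf z\|_2^3\le Cp^{-3}\le Cm^3N^{-9/4}\le CmN^{-1/4}\le CR_1^3.\qquad\square$$

*Proof of Theorem 3.* Write $\rho=\rho(\xi)$ and $\eta'=(1+\varepsilon)\eta$. Given $\|\mathbf e\|_2\le\eta$, let $\mathbf z=\Lambda_0(\mathcal S(\mathbf y))$ and $\mathbf h=\mathbf z-\mathbf x$. Since $\xi\le R_1$, Lemma 4 gives $\|\mathbf h\|_2\le CR_1$. For the other half of (i), we may assume $\eta'<\rho$. Then (15) gives
$$p(\mathbf y)\ge(\rho^2-\eta'^2)/4. \tag{31}$$

*Case 1: $\eta'\ge\rho/2$.* By Lemma 4, (31), the inequality $\xi\le C/\rho^2$, and (5),
$$\|\mathbf h\|_2\le\|\mathbf z\|_2+\xi\le\frac{C}{\rho^2-\eta'^2}\le C\omega(\xi,\eta').$$

*Case 2: $\eta'<\rho/2$.* Now $p(\mathbf y)\ge p:=\rho^2/8$. We claim that
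$$\|\mathbf z\|_1-\|\mathbf x\|_1\le C\eta\sqrt{m/\ell(p)}. \tag{32}$$
Assume that the left side is positive, and take $\boldsymbol\lambda$ from (30). The second condition there implies $\langle\boldsymbol\lambda,\mathbf{Az}\rangle\le\langle\boldsymbol\lambda,\mathcal S(\mathbf y)\rangle$, and also $\lambda_iy_i\ge0$ at every saturated index. Since $\|\mathbf x\|_1\ge\langle\boldsymbol\lambda,\mathbf{Ax}\rangle$, we obtain
$$0<\|\mathbf z\|_1-\|\mathbf x\|_1\le\langle\boldsymbol\lambda,\mathcal S(\mathbf y)-\mathbf y+\mathbf e\rangle\le\eta\|\boldsymbol\lambda\|_2-\sum_i|\lambda_i|(|y_i|-\mu)_+. \tag{33}$$
Consequently, the entries of $\boldsymbol\lambda$ outside $K:=\{i:|y_i|<2\mu\}$ have $\ell_1$-norm at most $\eta\sqrt m\|\boldsymbol\lambda\|_2$. Moreover, (12) with $\chi(t)=(3-\xi t)_+$ gives
$$\sqrt{|K|/m}\le\|(3\mu-|\mathbf y|)_+\|_2\le3\rho(\xi/3)+\xi W(\mathbf u)+\eta\le C\rho.$$
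Therefore $\|\boldsymbol\lambda\|_1\le\sqrt{p'm}\,\|\boldsymbol\lambda\|_2$ with $p':=\min\{1,Cp\}$. Since $\ell(p')\ge c\,\ell(p)$, property (11) gives $\|\boldsymbol\lambda\|_2\le C\sqrt{m/\ell(p)}$. Now (32) follows from (33).

On the set $I$ of nonsaturated indices, $\mathbf A_I\mathbf h=\mathbf e_I$. Combining (10), (16), and (32), we get
$$p^{3/2}\|\mathbf h\|_2\le C\eta+2C_2\sqrt{s\ell(p)/m}\,\|\mathbf h\|_2.$$
Since $p\asymp(1+\xi)^{-1}$, the assumption on $m$ ensures that $pm\ge s$, hence $\ell(p)\le L$, and that the last term is at most half of the left side. Thus $\|\mathbf h\|_2\le C\eta/\rho^3\le C\omega(\xi,\eta')$. This proves (i) with some constant $\kappa=\kappa_0$.

For (ii) and (iii), take $\kappa=27\kappa_0$. For $t\in\{1,s\}$, define $b_t$ by $1+b_t=\kappa_0^{-1/3}R_t$. Then $1+b_t\ge3(1+\xi)$, so $b_t-\xi\ge cR_t$. By (i) with $\varepsilon=1$ and $\eta=0$, the procedure $\Lambda_0$ recovers every $t$-sparse vector of magnitude $b_t$ exactly from accurate data.

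For (ii), take $\mathbf z=b_s\mathbf u$ and the error (21). By (17) and (14), its norm is at most $(1+\varepsilon)\rho$. For (iii), let $\mathbf z$ be $b_1$ times a coordinate vector and take $\mathbf e=\mathcal S(\mathbf{Az})-\mathbf{Ax}$. Its norm is at most $1+\xi(1+W(\mathbf u))\le1+2\xi$. In both cases $\Lambda_0$ returns $\mathbf z$, which gives the two lower bounds. □

**Corollary.** On the event $\Omega$, the following hold.

(a) If $m\ge\kappa sL$, the least $D$ such that $E(\Lambda_0;\mathbf x,\eta)\le D\eta$ for all $\eta\ge0$ and all $s$-sparse $\mathbf x$ with $\|\mathbf x\|_2\le1$ satisfies $D\asymp(m/\ln N)^{1/3}$. The lower bound already holds at $\mathbf x=\mathbf 0$.

(b) If $\beta\ge4$, $\varepsilon\in(0,1]$, and $m\ge\kappa\varepsilon^{-2}\beta^3sL$, then for all $\eta\ge0$ and all $s$-sparse $\mathbf x$ with $\xi=\|\mathbf x\|_2\le\beta/2$,
$$E(\Lambda_0^\beta;\mathbf x,\eta)\le C\min\{\omega(\xi,(1+\varepsilon)\eta),\beta\}\le C'\beta\sqrt{1+\xi}\;\eta. \tag{34}$$

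*Proof.* For any $B\ge1+\xi$, separating the cases $\eta\le\rho(\xi)/4$ and $\eta>\rho(\xi)/4$ and using (5) gives
$$\min\{\omega(\xi,2\eta),B\}\le CB\sqrt{1+\xi}\;\eta. \tag{35}$$
The upper bound in (a) follows from Theorem 3(i) and (35) with $B=R_1$. The lower bound is Theorem 3(iii) with $\mathbf x=\mathbf 0$ and $\eta=1$.

In (b), the program is feasible by Lemma 1, since $\|\mathcal S(\mathbf y)\|_2\le1$. Its error is at most $3\beta/2$. If some unconstrained minimizer has norm at most $\beta$, then every constrained minimizer is also an unconstrained one. If none does, every unconstrained minimizer has error greater than $\beta/2$. Either way, the constrained error is at most three times the bound in Theorem 3(i). The second inequality in (34) follows from (35) with $B=\beta$. □

For sparse vectors, part (b) answers the question raised in [9, Section 5]. By (23), its constant has the best order among the noise-blind procedures that are exact up to magnitude $\beta$. In particular, when $m\ge\kappa\beta^3sL$, the linear growth in the constraint radius that appears in the proof of [9, Proposition 3] is unavoidable.

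## 6 Noise-Cognizant $\ell_1$-Minimization

When a bound on the error is known, the tolerance $\tau$ does the work of the norm constraint, through the second estimate in Lemma 4.

**Theorem 4.** On the event $\Omega$, let $\mathbf x$ be an effectively $s$-sparse vector whose magnitude $\xi$ satisfies $m\ge\kappa(1+\xi)^3sL$. Then, for all $\tau\ge0$ and all $\mathbf e$ with $\|\mathbf e\|_2\le\tau$,
$$\|\mathbf x-\Lambda_\tau(\mathcal S(\mathbf{Ax}+\mathbf e))\|_2\le C(1+\xi)^{3/2}\Big(\tau+\sqrt{L/m}\;\sigma_s(\mathbf x)_1\Big). \tag{36}$$

*Proof.* Let $\mathbf z$ be a minimizer, and write $\mathbf h=\mathbf z-\mathbf x$ and $\rho=\rho(\xi)$.

*Case 1: $\tau>\rho/4$.* Lemma 4 gives $\|\mathbf h\|_2\le C/\tau^2+\xi\le C/\rho^2\le C\tau/\rho^3$.

*Case 2: $\tau\le\rho/4$.* By (15) with $\varepsilon=1$, the set $I$ of nonsaturated indices has size at least $pm$, where $p:=\rho^2/8$. We have $\|\mathbf A_I\mathbf h\|_2\le2\tau$. We also have $\|\mathbf z\|_1\le\|\mathbf x\|_1$, because $\mathbf x$ is feasible. Since $\ell(p)\le L$, properties (10) and (16) give
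$$p^{3/2}\|\mathbf h\|_2\le8\tau+2C_2\sqrt{L/m}\,\big(\sqrt s\|\mathbf h\|_2+\sigma_s(\mathbf x)_1\big).$$
The assumption on $m$ lets us absorb the term in $\|\mathbf h\|_2$ into the left side.

In both cases, (36) follows from $\rho^{-3}\asymp(1+\xi)^{3/2}$. □

Since $\sigma_s(\mathbf x)_1\le\sqrt s\,\xi$, Theorem 4 gives (2) for effectively sparse vectors of magnitude at most $\beta$, with $\beta\ge1$ and $\delta\in(0,1)$, as soon as $m\ge\kappa\delta^{-2}\beta^3sL$. The same conclusion holds for the constrained procedure $\Lambda_\tau^\beta$. Indeed, Case 2 is unchanged, and in Case 1 the error is at most $2\beta\le8\beta\tau/\rho$.

**Remark.** This last observation also repairs a step in [9], under our standing assumption $N\ge2m$. The proof of Proposition 2 there invokes a tessellation property [9, (18)], deduced from [3, Theorem 3]. For effectively sparse unit vectors $\mathbf x,\mathbf x'$ and small $\mathbf e$, that property asserts that
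$$\operatorname{sgn}(\mathbf{Ax}+\mathbf e)=\operatorname{sgn}(\mathbf{Ax}')\quad\Longrightarrow\quad\|\mathbf x-\mathbf x'\|_2\le\delta+d''\|\mathbf e\|_2$$
with an absolute constant $d''$, with high probability once $m\gtrsim\delta^{-9}sL$. This is false as stated.

To see why, let $\mathbf x,\mathbf x'$ be unit vectors in a coordinate plane at a small angle $\vartheta$. Set $e_i=\langle\mathbf a_i,\mathbf x'-\mathbf x\rangle$ when $\langle\mathbf a_i,\mathbf x\rangle$ and $\langle\mathbf a_i,\mathbf x'\rangle$ have different signs, and $e_i=0$ otherwise. The premise of the implication then holds. A disagreement has probability $\vartheta/\pi$ and is independent of the length $r_i$ of the projection of $\mathbf a_i$ onto the plane. When it occurs, $|e_i|\le\vartheta r_i$.

Since $\mathbb E r_i^2=2/m$, we get $\mathbb E\|\mathbf e\|_2^2\le\vartheta^3$. So, for every $m$, we have $\|\mathbf e\|_2\le2\vartheta^{3/2}$ with probability at least $3/4$. But $\|\mathbf x-\mathbf x'\|_2\ge\vartheta/2$, which contradicts the implication for $\delta=\vartheta/4$ and $\vartheta$ small enough. The same example rules out $\|\mathbf e\|_2^{a}$ in place of $\|\mathbf e\|_2$ for every $a>2/3$.

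## Appendix

### Proof of the elementary estimates (5)–(7)

Let $\varphi$ be the standard Gaussian density. From $F(b)=2\int_0^{1/b}t^2\varphi(t)\,dt$ we get $F(b)\asymp(1+b)^{-3}$ and $|F'(b)|=2b^{-4}\varphi(1/b)\le C(1+b)^{-4}$. This gives the second part of (7). The first part holds because the minimum in (4) never exceeds $d|g|$, equals $d|g|$ when $(\xi+d)|g|\le1$, and vanishes when $\xi|g|\ge1$.

Put $a=1+\xi$. The event $1/(4a)\le|g|\le1/(2a)$ has probability at least $c/a$, and on it the minimum in (4) is at least $\min\{d/(4a),1/2\}$. In the other direction,
$$\psi(\xi,d)^2\le\min\{d^2F(\xi),\mathbb P(\xi|g|\le1)\}\le C\min\{d^2/a^3,1/a\}.$$
These two bounds prove (6). Letting $d\to\infty$ gives $\rho(\xi)^2\asymp1/a$.

Finally, with $b=\xi+d$,
$$\rho(\xi)^2-\psi(\xi,d)^2=\mathbb E\Big[\big((1-\xi|g|)^2-d^2g^2\big)\mathbf 1_{\{b|g|\le1\}}\Big].$$
On the event $b|g|\le1$, the integrand lies between $(1-b|g|)^2$ and $1$. Hence $\rho(\xi)^2-\psi(\xi,d)^2\asymp1/(1+\xi+d)$. Substituting this into (6), with $\eta=\psi(\xi,d)$, proves (5). □

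### Proof of the Gaussian properties in Lemma 1

*Step 1: a deviation inequality.* Let $\mathbf G$ be an $n\times n'$ standard Gaussian matrix. Let $\mathbf g\in\mathbb R^n$, $\mathbf g'\in\mathbb R^{n'}$, and $g_0\in\mathbb R$ be standard Gaussian, all independent. For a nonempty set $T$ of unit vectors in $\mathbb R^{n'}$, write $w(T)=\mathbb E\sup_{\mathbf u\in T}\langle\mathbf g',\mathbf u\rangle$. We claim that every $1$-Lipschitz $f:\mathbb R^n\to\mathbb R$ satisfies, for $t>0$,
$$\mathbb P\Big(\inf_{\mathbf u\in T}f(\mathbf{Gu})<\mathbb Ef(\mathbf g)-w(T)-t\Big)\le e^{-t^2/2}. \tag{37}$$

We use Gordon's theorem [13] in the following form. Let $(X_{ij})$ and $(Y_{ij})$ be finite centered Gaussian arrays with $\mathbb EX_{ij}X_{kl}\ge\mathbb EY_{ij}Y_{kl}$ for all indices, and with equality when $i=k$. Then, for any real numbers $t_{ij}$, the variable $\min_i\max_j(X_{ij}+t_{ij})$ stochastically dominates $\min_i\max_j(Y_{ij}+t_{ij})$.

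Let $i=(\mathbf u,\mathbf c)$ range over a finite set $Q\subset T\times\mathbb R^n$, and let $j=\boldsymbol\lambda$ range over finitely many unit vectors of $\mathbb R^n$. Take
$$X_{ij}=\langle\boldsymbol\lambda,\mathbf{Gu}\rangle+g_0,\qquad Y_{ij}=\langle\mathbf g',\mathbf u\rangle+\langle\mathbf g,\boldsymbol\lambda\rangle,\qquad t_{ij}=f(\mathbf c)-\langle\boldsymbol\lambda,\mathbf c\rangle.$$
The difference of the covariances is $(1-\langle\mathbf u,\mathbf u'\rangle)(1-\langle\boldsymbol\lambda,\boldsymbol\lambda'\rangle)$, so the theorem applies. Taking expectations and letting the vectors $\boldsymbol\lambda$ exhaust a dense subset of the sphere, we obtain
$$\mathbb E\min_Q\big(\|\mathbf{Gu}-\mathbf c\|_2+f(\mathbf c)\big)\ge\mathbb E\min_Q\big(\langle\mathbf g',\mathbf u\rangle+\|\mathbf g-\mathbf c\|_2+f(\mathbf c)\big)\ge\mathbb Ef(\mathbf g)-w(T).$$
As $Q$ increases to a countable dense subset of $T\times\mathbb R^n$, the left side decreases to $\mathbb E\inf_Tf(\mathbf{Gu})$. The map $\mathbf G\mapsto\inf_Tf(\mathbf{Gu})$ is $1$-Lipschitz for the Frobenius norm, so Gaussian concentration gives (37).

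*Step 2: proof of (9).* For $\mathbf c\in\mathbb R^n$, let $\mathcal W(\mathbf c)$ be the quadratic Wasserstein distance between the law of $|g|$ and the empirical law of the $|c_i|$. The function $-\sqrt n\,\mathcal W$ is $1$-Lipschitz. Assume $n,n'\le N$, and put $\Phi(r):=r\ln(eN/r)$, which is increasing on $[1,N]$.

We use two published facts. First, the expected squared quadratic Wasserstein distance between the standard Gaussian law and the empirical law of $n\ge3$ samples is $O(\ln\ln n/n)$ [6, Corollary 6.14]. Taking absolute values does not increase this distance, so $\sqrt n\,\mathbb E\mathcal W(\mathbf g)\le C\sqrt{\Phi(1)}$. Second, the set $T_r$ of effectively $r$-sparse unit vectors has $w(T_r)\le C\sqrt{\Phi(r)}$ [16, Lemmas 2.3 and 3.1].

Apply (37) to $f=-\sqrt n\,\mathcal W$, $T=T_r$, and $t=2\sqrt{\Phi(r)}$, for each $r=1,\dots,n'$. The total failure probability is at most $1/N$. Since $\Phi(\lceil r\rceil)\le2\Phi(r)$ for $r\ge1$, we conclude that
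$$\mathcal W(\mathbf{Gu})\le C_1\sqrt{\Phi(\|\mathbf u\|_1^2)/n}\qquad\text{for all unit vectors }\mathbf u, \tag{38}$$
where we may take $C_1\ge1$.

Let $\Omega$ be the event that (38) holds for both $\sqrt m\mathbf A$ and $\sqrt m\mathbf A^\top$, and that the least singular value of $\sqrt m\mathbf A^\top$ is at least $\sqrt N/5$. This singular value falls below $\sqrt N-\sqrt m-t$ with probability at most $e^{-t^2/2}$ [11, Theorem 9.26]. Since $N\ge2m$, we get $\mathbb P(\Omega)\ge1-C/N$.

On $\Omega$, the least singular value of $\mathbf A^\top$ is at least $\sqrt2/5>1/4$, which gives the first assertion of the lemma. Property (9) follows from (38) because $\Phi(r)\le\max\{s,r\}L$.

*Step 3: proof of (10).* By homogeneity, assume that $\mathbf z=\mathbf u$ is a unit vector. Since $\mathbb P(|g|\le t)\le t$, the integral of $U'^2$ over any event of probability at least $p$ is at least $\int_0^pt^2\,dt=p^3/3$. Hence
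$$\|\mathbf A_I\mathbf u\|_2=\|U\mathbf 1_{\{i\in I\}}\|_{L^2}\ge p^{3/2}/2-W(\mathbf u).$$
For every $q\in(0,N]$ we have $\Phi(r)\le r\ln(N/q)+q$. Choose $q=mp^3/(16C_1^2)$. Then $\ln(N/q)\le C\ell(p)$, because $N/(mp^3)\le(N/(pm))^3$. So (38) gives
$$W(\mathbf u)\le C\sqrt{\ell(p)/m}\,\|\mathbf u\|_1+p^{3/2}/4.$$
The last two displays imply (10).

*Step 4: proof of (11).* Assume $\|\boldsymbol\lambda\|_2=1$, and put $k=\|\boldsymbol\lambda\|_1^2\le pm$ and $t=\sqrt m\|\mathbf A^\top\boldsymbol\lambda\|_\infty$. The absolute entries of $\sqrt m\mathbf A^\top\boldsymbol\lambda$ lie in $[0,t]$. By (38) for the transposed matrix,
$$ce^{-t^2/2}\le\mathbb P(|g|\ge t+1)^{1/2}\le\mathcal W(\sqrt m\mathbf A^\top\boldsymbol\lambda)\le C_1\sqrt{\Phi(k)/N}\le C(k/N)^{1/4}.$$
Thus $t^2\ge\frac12\ln(N/k)-C$. The singular value bound also gives $t\ge1/5$. Together, these imply $t^2\ge c\ln(eN/k)\ge c\,\ell(p)$, which is (11). □
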